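# Testing for a Latent Segmentation of a Vector Time Series with Fewer Observations than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis for time series (TS-PCA) looks for a linear transformation that splits a $p$-variate stationary series into uncorrelated subseries. Such a transformation need not exist. We determine how many observations are needed to decide whether it does, when the subseries have dimension at most a fixed $b$. The series has mean zero and a spectral density bounded above and below, and it satisfies fourth-moment and $\beta$-mixing conditions. No sparsity or eigenvalue gap is assumed. Under the alternative, every segmentation of the series, or of any panel of independent copies of it, loses at least $\varepsilon^2$ of squared autocorrelation per component over $k_0\ge2$ lags. For every small $\varepsilon$ outside a countable set, the critical sample size is exactly of order $p^{1-2/k}$, for an integer $k\asymp\log(1/\varepsilon)$. Existence can thus be decided with $o(p)$ observations, although no useful segmentation can be estimated from so few. When the variance matrix is known, one exponent smaller than 1 serves for all $\varepsilon$, but that exponent must approach 1 as $b$ grows. The proofs rest on a dimension-free Hölder stability theorem for the polynomial identities of $b\times b$ matrices.

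## 1. Introduction

A vector time series is much easier to model if a change of coordinates splits it into small subseries that are uncorrelated at all lags. Chang, Guo and Yao (2018) proposed TS-PCA to find these coordinates. They pointed out a basic difference from ordinary PCA: the segmentation may not exist. Their theory assumes that it does, and in high dimensions it also requires a sparse transformation and separated eigenvalues. It is natural to ask whether the assumption can be checked, and whether checking it takes as much data as finding the transformation.

The available work falls into two groups. The first concerns tests of joint diagonalizability. Flury (1984), Matteson and Tsay (2011) and Xu, Düker and Matteson (2021) gave such tests in fixed dimension. Tsukuda and Matsuura (2020) tested whether two high-dimensional covariance matrices commute, using the trace of a product of four independent Wishart matrices. Their problem corresponds to scalar subseries and an orthogonal transformation. The second group concerns functionals of a covariance matrix which cannot itself be estimated. The $k$th spectral moment can be estimated from about $p^{1-2/k}$ independent observations (Li, Nguyen and Woodruff, 2014; Kong and Valiant, 2017). The same exponents mark the phase transitions of Wishart matrices (Chételat and Wells, 2019). The result closest in form to ours is due to Kong and Valiant (2018). They showed that estimating the noise variance of a regression to accuracy $\varepsilon$ takes about $p^{1-1/\log(1/\varepsilon)}$ observations when the design covariance is unknown and well conditioned.

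We treat the TS-PCA model itself, with dependent data, an unknown nonorthogonal transformation, and blocks of unknown sizes not exceeding $b$. Under Conditions 1–3 below, the critical sample size passes through an infinite sequence of sharp transitions $p^{1-2/k}$ as the separation decreases (Theorem 2). We know of no earlier minimax result for this hypothesis.

The main obstacle is that the hypothesis asserts the existence of a $p\times p$ matrix which cannot be estimated. We remove it by showing that, for bounded matrices, finitely many polynomial identities control the distance to block diagonal form, uniformly in $p$ (Theorem 1). For almost commuting Hermitian matrices, which correspond to $b=1$, Hölder bounds are due to Glebsky (2010), Filonov and Kachkovskiy (2010) and Bansil and Kachkovskiy (2026). Hadwin and Shulman (2018) obtained qualitative stability results for type I $C^*$-algebras. For $b\ge2$ the Hölder bound with finitely many identities appears to be new. Our lower bounds use the familiar idea of matching moments; see Fanizza, O'Donnell and Wadhwa (2026) for a recent matrix version.

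Section 2 sets out the problem and the test. Section 3 gives the asymptotic results, and Section 4 contains some final remarks. All proofs are in the Appendix. We write $\|H\|_2$ and $\|H\|_F$ for the operator and Frobenius norms, and $|H|=p^{-1/2}\|H\|_F$ in dimension $p$. A contraction is a matrix with $\|H\|_2\le1$. The positive constants $C,c$ never depend on $n$ or $p$.

## 2. Methodology

### 2.1. Setting

Let $y_t$ be a $p\times1$ weakly stationary series with mean zero, observed at $t=1,\dots,n$. Put
$$\Sigma(h)=E(y_{t+h}y_t^\top),\qquad R(h)=\Sigma(0)^{-1/2}\Sigma(h)\Sigma(0)^{-1/2}.$$
Each $R(h)$ is a contraction. Fix integers $b\ge1$ and $k_0\ge2$. We call $\Sigma$ *segmentable* if $y_t=Ax_t$, where $A$ is invertible and $x_t$ consists of subseries of dimension at most $b$ that are uncorrelated at all lags. Equivalently, one orthogonal matrix makes all the $R(h)$ block diagonal, with blocks of size at most $b$.

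A *partition* is a family of orthogonal projections $P_j$ of rank at most $b$ with $\sum_jP_j=I$. For a tuple $Z=(Z_1,\dots,Z_m)$ of real $p\times p$ matrices, define
$$\delta(Z)^2=\min_{\{P_j\}}\sum_{h=1}^m\Big|Z_h-\sum_jP_jZ_hP_j\Big|^2 .$$
Thus $\delta$ is the distance to the set of tuples that are block diagonal for some partition. Set
$$d(\Sigma)=\delta(R(1),\dots,R(k_0)),\qquad \bar d(\Sigma)=\inf_{M\ge1}d(\Sigma^{\oplus M}).$$
Chang, Guo and Yao (2018) measure predictive strength by $\sum_{h=1}^{k_0}\|R(h)\|_F^2$. The quantity $d^2$ is the amount of it, per component, that the best segmentation loses. The version $\bar d$ takes the same value for a series and for a panel of independent copies of it. By (2.2) below, the two are small together. We test
$$H_0:\ \Sigma\text{ is segmentable}\qquad\text{against}\qquad H_1(\varepsilon):\ \bar d(\Sigma)\ge\varepsilon .$$

**Example 1.** Let $k\ge2$, let $\theta>0$ be small, and put $x_i=i/b$ for $0\le i\le b$. Let $G$ be the adjacency matrix of a graph with $b+1$ marked vertices, whose coordinate vectors are $u_0,\dots,u_b$. Set
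$$\Sigma(0)=I-\theta G,\qquad \Sigma(\pm1)=\theta\sum_iu_iu_i^\top,\qquad \Sigma(\pm2)=\theta\sum_ix_iu_iu_i^\top,$$
and let the other lags vanish. First let the graph consist of $b+1$ disjoint cycles of length $k+1$, each with one mark. On each cycle $R(1)$ and $R(2)$ are multiples of one symmetric matrix, so the series splits into scalar components. Next let the graph be a single cycle of length $(b+1)(k+1)$ with equally spaced marks. This series is not segmentable. Yet every product of at most $k$ autocovariances has the same trace in the two models. Both assertions are verified in Section A.4.

### 2.2. Polynomial identities

An *identity* is a real noncommutative polynomial in $z_1,z_1^\top,\dots,z_m,z_m^\top$ that vanishes whenever real $b\times b$ matrices are substituted. It then vanishes on every tuple with $\delta=0$. By telescoping, each identity $f$ satisfies
$$|f(Z)|\le C_f\,\delta(Z)\quad\text{for all tuples of contractions.}\tag{2.1}$$
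The converse is the basis of our results.

**Theorem 1.** *For each $b$ and $m$ there are identities $f_1,\dots,f_J$ and constants $C,\alpha>0$ such that, for every $p$ and every $m$-tuple $Z$ of real $p\times p$ contractions,*
$$\delta(Z)\le C\Big(\sum_{j=1}^J|f_j(Z)|\Big)^{\alpha}.$$

Take $m=k_0$, write $R=(R(1),\dots,R(k_0))$, and put $\Phi(\Sigma)=\sum_j|f_j(R)|^2$. The value of $|f(R)|$ is unchanged by taking copies, so (2.1) improves to $|f(R)|\le C_f\bar d$. Hence
$$\bar d\le d\le C\Phi^{\alpha/2}\le C'\bar d^{\,\alpha}.\tag{2.2}$$

### 2.3. The test

Let $\mu_{k,L}(\Sigma)$ be the vector of all the normalized traces
$$p^{-1}\operatorname{tr}\{\Sigma(h_1)\cdots\Sigma(h_j)\},\qquad 1\le j\le k,\quad |h_i|\le L .$$
Let $\mathcal N_{k,L}$ be the set of its values over the segmentable sequences, of all dimensions, that satisfy Condition 1 below. Distances between such vectors are taken in the maximum norm. Given $k$, $L$ and $\eta>0$, the test has two steps.

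> **Step 1.** Put $T=\lfloor n/(2k)\rfloor$. For $1\le i\le k$ and $0\le h\le L$, compute
> $$\hat\Sigma_i(h)=T^{-1}\sum_{t=(2i-2)T+1}^{(2i-1)T}y_{t+h}y_t^\top,\qquad \hat\Sigma_i(-h)=\hat\Sigma_i(h)^\top.$$
> Let $\hat\mu$ have the coordinates $p^{-1}\operatorname{tr}\{\hat\Sigma_1(h_1)\cdots\hat\Sigma_j(h_j)\}$.
>
> **Step 2.** Reject $H_0$ if $\operatorname{dist}(\hat\mu,\mathcal N_{k,L})>\eta/2$.

**Remark 1.** Step 1 adapts the cycle estimators of Kong and Valiant (2017) to dependent data. No transformation is estimated. The set $\mathcal N_{k,L}$ is bounded and does not depend on $n$ or $p$. It may be replaced by a finite $\eta/4$-net, so for fixed $k,L,\eta$ the test runs in polynomial time.

## 3. Theoretical properties

Throughout, $p\to\infty$ and $n=n_p\to\infty$. Fix $K>1$, $K_1\ge2K^2$, and sequences $\beta_p\to0$ and $\ell_p\to\infty$ with $\ell_p=o(n)$.

**Condition 1.** We have $\Sigma(h)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm ih\omega}F(\omega)\,d\omega$, where the eigenvalues of all the $F(\omega)$ lie in a compact subset of $(K^{-1},K)$.

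**Condition 2.** For all $s$, $h\ge0$, $T\ge1$ and $p\times p$ matrices $B$,
$$\operatorname{Var}\Big(\sum_{t=s+1}^{s+T}y_{t+h}^\top By_t\Big)\le K_1T\|B\|_F^2 .$$

**Condition 3.** The $\beta$-mixing coefficient of $y_t$ at lag $\ell_p$ is at most $\beta_p$.

Under Condition 1, Gaussian series satisfy Condition 2. So do linear processes driven by independent standardized coordinates with fourth moments at most $\kappa$, provided $K_1\ge\kappa K^2$. Gaussian moving averages of any fixed order satisfy Condition 3 for large $p$.

Let $\mathcal R(\varepsilon)$ be the infimum, over all tests, of the sum of the largest type I and type II error probabilities. These are taken over the series that satisfy Conditions 1–3.

### 3.1. Asymptotics when the variance matrix is unknown

Let $\mathscr S$ be the set of autocovariance sequences, of all dimensions, that satisfy Condition 1. Define
$$\varepsilon_k=\inf_{L\ge k_0,\ \eta>0}\ \sup\big\{\bar d(\Sigma):\ \Sigma\in\mathscr S,\ \operatorname{dist}(\mu_{k,L}(\Sigma),\mathcal N_{k,L})<\eta\big\}.\tag{3.1}$$
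This sequence is nonincreasing and depends only on $b$, $k_0$ and $K$.

**Theorem 2.** *Assume Conditions 1–3, and fix $k\ge3$ and $\varepsilon>0$.*

*(i) If $\varepsilon>\varepsilon_k$ and $n/p^{1-2/k}\to\infty$, then $\mathcal R(\varepsilon)\to0$. This is achieved by the test of Section 2.3 for suitable $L$ and $\eta$.*

*(ii) If $\varepsilon<\varepsilon_{k-1}$ and $n/p^{1-2/k}\to0$, then $\mathcal R(\varepsilon)\to1$, even for Gaussian moving averages of a fixed order.*

*(iii) There are $C,c>0$, depending only on $b,k_0,K$, such that $e^{-Cj}\le\varepsilon_j\le Ce^{-cj}$ for all $j\ge2$.*

**Remark 2.** (i) Every $\varepsilon\in(0,\varepsilon_2)$ that is not a term of the sequence lies in exactly one interval $(\varepsilon_k,\varepsilon_{k-1})$. Its critical sample size is $p^{1-2/k}$, with no logarithmic factor, and $k\asymp\log(1/\varepsilon)$ as $\varepsilon\to0$. Infinitely many values of $k$ occur.

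(ii) Suppose that the alternative is defined by $d\ge\varepsilon$ instead. By (2.2), for small $\varepsilon$ the risk tends to 0 if $n\ge p^{1-c/\log(1/\varepsilon)}$, and to 1 if $n\le p^{1-C/\log(1/\varepsilon)}$. The distance $\bar d$ is needed only to identify the exponent exactly.

### 3.2. Asymptotics when the variance matrix is known

TS-PCA begins by standardizing the series so that $\Sigma(0)=I$. The next result shows that knowing how to do this changes the testing problem.

**Theorem 3.** *Assume Conditions 1–3, and restrict both hypotheses to $\Sigma(0)=I$.*

*(i) There is an integer $k_*=k_*(b,k_0)\ge3$ such that $\mathcal R(\varepsilon)\to0$ for every fixed $\varepsilon>0$ whenever $n/p^{1-2/k_*}\to\infty$. For $b=1$ one may take $k_*=4$.*

*(ii) For all sufficiently small fixed $\varepsilon>0$, we have $\mathcal R(\varepsilon)\to1$ whenever $n/p^{1-2/(b+1)^2}\to0$.*

**Remark 3.** For $b=1$ the two bounds meet at $p^{1/2}$. The statistic is then a time series analogue of that of Tsukuda and Matsuura (2020). For every $b$, the exponent stays away from 1 as $\varepsilon\to0$, whereas in Theorem 2 it tends to 1.

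### 3.3. Comparison with estimation

**Proposition 1.** *Let $D$ be diagonal with entries $\pm1$ and $|\operatorname{tr}D|\le1$. Let $U$ be uniform on $SO(p)$ and let $0<\theta<1/4$. Given $U$, let $y_t$ be Gaussian with $\Sigma(0)=I$, $\Sigma(\pm1)=\theta UDU^\top$ and all other autocovariances zero. If $n/p\to0$, then every data-dependent partition $\{\hat P_j\}$ satisfies $|\sum_j\hat P_j\Sigma(1)\hat P_j|\to0$ in probability.*

This series splits exactly into scalar components, and its predictive strength per component is $\theta^2$. An estimated segmentation retains a vanishing fraction of that strength. There is therefore a polynomial range of sample sizes in which existence can be decided but a segmentation cannot in general be found.

## 4. Final remarks

The existence of a segmentation into bounded blocks is reflected in the traces of short products of autocovariances. These traces become estimable well before the autocovariances themselves do.

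Some questions remain. We have not evaluated the $\varepsilon_k$. The proof of Theorem 1 is by contradiction and gives no values for $J$, $\alpha$ or the degrees of the identities. Thus the test is a tool for establishing the threshold, and we have not calibrated it for finite samples. For known variance and $b\ge2$, we show only that the best exponent lies in $[1-2/(b+1)^2,1)$. Growing $b$ and strong common factors are not covered.

## Appendix

Write
$$\operatorname{Cap}(a_0,\dots,a_s;v_1,\dots,v_s)=\sum_\sigma\operatorname{sgn}(\sigma)\,a_{\sigma(0)}v_1a_{\sigma(1)}\cdots v_sa_{\sigma(s)}$$
for the Capelli polynomial. It vanishes when the $a_i$ are linearly dependent.

### A.1. Proof of Theorem 1

We use four standard facts. A PI algebra is one that satisfies a nontrivial polynomial identity.

- **(F1)** A finitely generated PI algebra over a field satisfies the ascending chain condition on semiprime ideals (Rowen, 1980, Chapter 4).
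- **(F2)** Every nonzero ideal of a semiprime PI algebra contains a nonzero central element (Rowen, 1973).
- **(F3)** A simple unital PI algebra is finite-dimensional over its centre (Kaplansky, 1948).
- **(F4)** Let a finite-dimensional simple algebra over a real closed field $\mathbb K$ have an involution and a trace $\tau$ with $\tau(a^\top)=\tau(a)$ and $\tau(a^\top a)>0$ for $a\ne0$. Then it is isomorphic to $M_r(\mathbb D)\otimes_{\mathbb R}\mathbb K$ with the conjugate transpose, where $\mathbb D=\mathbb R$, $\mathbb C$ or $\mathbb H$.

Over $\mathbb R$, (F4) is the classification of finite-dimensional real $C^*$-algebras. In each dimension it is a first-order statement, so it holds over every real closed field.

**Step 1: a maximal counterexample.** Let $f_1,f_2,\dots$ span the identities. If the theorem fails, there are tuples of contractions $Z^\nu$, $\nu\ge1$, with
$$\delta(Z^\nu)>\nu\Big(\sum_{j\le\nu}|f_j(Z^\nu)|\Big)^{1/\nu}.$$
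Put $\rho_\nu=\delta(Z^\nu)/\nu$. Then $0<\rho_\nu\to0$, and $|f_j(Z^\nu)|\le\rho_\nu^\nu$ for $j\le\nu$.

Fix a free ultrafilter on the positive integers. Statements about sequences will refer to sets of indices in it. A real sequence is *moderate* if its absolute value is at most $\rho_\nu^{-N}$ for some $N$. It is *negligible* if its absolute value is at most $\rho_\nu^N$ for each $N$. The moderate sequences modulo the negligible ones form a real closed field $\mathbb K\supset\mathbb R$, Robinson's asymptotic field (Lightstone and Robinson, 1975).

Call a sequence $Z$ of tuples of contractions *bad* if $|f(Z)|$ is negligible for every identity $f$, while $\delta(Z)$ is not negligible. The sequence above is bad.

Given a bad $Z$, consider the sequences of matrices of the same sizes that have moderate operator norm. Identify $a$ with $a'$, and write $a\approx a'$, when $|a-a'|$ is negligible. The result is a $\mathbb K$-algebra with involution. The normalized trace defines a trace $\tau$ on it, and $\tau(a^\top a)>0$ for $a\ne0$. Let $\mathcal A$ be the unital subalgebra generated by the $Z_h$ and $Z_h^\top$.

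The algebra $\mathcal A$ is semiprime. Indeed, $a\mathcal Aa=0$ gives $(a^\top a)^2=0$, and hence $a=0$. It also satisfies every identity with involution of $M_b(\mathbb R)$, in any number of variables. To see this, substitute linear combinations of words in $Z,Z^\top$ and expand in the coefficients. Each resulting term is an identity evaluated at $Z$.

Let $\mathcal I(Z)$ be the kernel of the evaluation map $\mathbb K\langle z,z^\top\rangle\to\mathcal A$. It is semiprime, and it contains all values of the Capelli polynomial with $b^2+1$ alternating arguments. By (F1), we may choose a bad $Z$ for which $\mathcal I(Z)$ is maximal among bad sequences.

**Step 2: symmetric central elements are scalars.** Let $W=g(Z)$ be central in $\mathcal A$, with $g=g^\top$. Represent $g$ by real symmetric polynomials of fixed degree with moderate coefficients. Choose a negligible $e>0$ with $\sum_h|WZ_h-Z_hW|\le e^2$.

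At each index $\nu$, cut the real line into intervals of length $e$, with a uniformly random offset. Let $Q_i$ be the nonzero spectral projections of $W$ for these intervals, and put $Z_h'=\sum_iQ_iZ_hQ_i$. Two eigenvalues $\lambda,\lambda'$ are separated with probability at most $|\lambda-\lambda'|/e$. Working in an eigenbasis of $W$ and using the Cauchy–Schwarz inequality, we get
$$E\sum_h|Z_h-Z_h'|^2\le e^{-1}\sum_h|Z_h|\,|WZ_h-Z_hW|\le e .$$
So $Z'\approx Z$ for a suitable offset, and $\delta'=\delta(Z')$ is not negligible.

Write $Z'=\bigoplus_iZ^{(i)}$, and let $w_i$ be the fraction of the dimension taken by $Z^{(i)}$. Let $\lambda_i$ be an eigenvalue of $W$ in the $i$th interval. Let $q_1,q_2,\dots$ span $\mathcal I(Z)$ over $\mathbb K$, and fix representatives for them. Define
$$\xi_{0i}=|g(Z^{(i)})-\lambda_iI|^2,\qquad \xi_{si}=|q_s(Z^{(i)})|^2\quad(s\ge1).$$
Each average $\bar\xi_s=\sum_iw_i\xi_{si}$ is negligible. For $s=0$ this is because $g(Z')\approx W\approx\sum_i\lambda_iQ_i$.

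We have $\delta'^2\le\sum_iw_i\delta(Z^{(i)})^2$ and $\delta(Z^{(i)})^2\le m$. Hence the indices $i$ with $\delta(Z^{(i)})^2\ge\delta'^2/2$ have total weight at least $\delta'^2/(2m)$. By Markov's inequality, the indices for which
$$\xi_{si}>2^{s+3}m\,\delta'^{-2}\,\bar\xi_s\quad\text{for some }s\ge0$$
have total weight at most $\delta'^2/(4m)$. At each $\nu$, choose an index in the first set and outside the second.

The chosen summands form a bad sequence. Its kernel contains $\mathcal I(Z)$, and also $g-\lambda$ for some $\lambda\in\mathbb K$. By maximality, $g-\lambda\in\mathcal I(Z)$. Thus $W\in\mathbb K$.

**Step 3: the structure of $\mathcal A$.** Let $a\ne0$ be central. By Step 2, $a^\top a$ is a nonzero scalar and $a+a^\top$ is a scalar. So $a$ is invertible and satisfies a quadratic equation over $\mathbb K$. The centre is therefore $\mathbb K$ or $\mathbb K(\sqrt{-1})$. By (F2)–(F4),
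$$\mathcal A\cong\mathcal B\otimes_{\mathbb R}\mathbb K,\qquad \mathcal B=M_r(\mathbb D).$$
We claim that $r_0:=r\dim_{\mathbb R}\mathbb D\le b$.

If $a_0,\dots,a_s\in\mathcal B$ are independent over the centre, then $\operatorname{Cap}(a;v)\ne0$ for some $v_i\in\mathcal B$. To prove this by induction, write $\operatorname{Cap}=\sum_i\pm a_iv_1G_i$ with $G_0\ne0$. This is a nonzero function of $v_1$, because $\mathcal B\otimes\mathcal B^{\mathrm{op}}\cong\operatorname{End}(\mathcal B)$ over the centre. Consequently, polynomials whose values are always linearly dependent in $M_b(\mathbb R)$ are always dependent over the centre in $\mathcal B$.

For $\mathbb D=\mathbb R$, apply this to $I,X,\dots,X^b$ to get $r\le b$.

Otherwise put $s=\lfloor b/2\rfloor$. For skew-symmetric $X,Y\in M_b(\mathbb R)$, the matrices $(XY)^jX$, $0\le j\le s$, are dependent. Indeed, the range of $X$ has dimension at most $2s$ and carries the symplectic form $u^\top X^{-1}v$. The restriction of $XY$ to that range is self-adjoint for this form. Its cyclic subspaces are therefore isotropic, and its minimal polynomial has degree at most $s$.

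In $\mathcal B$, take $X=\mathbf iI$. Take $Y=\mathbf i\operatorname{diag}(1,\dots,r)$ if $\mathbb D=\mathbb C$, and $Y=\mathbf j\operatorname{diag}(1,\dots,r)$ if $\mathbb D=\mathbb H$. In both cases $X$ is invertible, and the minimal polynomial of $XY$ over the centre has degree $r_0/2$. Hence $r_0/2\le s$, which proves the claim.

**Step 4: return to matrices.** We use a dilation in the manner of Gowers and Hatami (2017). Represent the embedding $\mathcal B\to\mathcal A$ by linear maps $\phi$ into the $p\times p$ matrices. Then $Z_h\approx\phi(\zeta_h)$ for moderate sequences $\zeta_h\in\mathcal B$.

Give $\mathcal B$ the inner product $\operatorname{Re}\operatorname{tr}(a^*a')$. Let $\{e_j\}$ be its standard orthonormal basis, so that $\sum_je_je_j^*=r_0I$. Let $L_a$ be left multiplication by $a$ on the first factor of $\mathcal B\otimes\mathbb R^p$. Define
$$V=r_0^{-1/2}\sum_je_j\otimes\phi(e_j)^\top:\ \mathbb R^p\to\mathcal B\otimes\mathbb R^p .$$
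Expansion in the basis gives $V^\top V\approx I$ and $L_aV\approx V\phi(a)$, uniformly over $a$ in the unit ball. It follows that $L_aVV^\top\approx VV^\top L_a$.

Average $L_aVV^\top L_a^\top$ over the unitary group of $\mathcal B$, which spans $\mathcal B$. The result is a symmetric $Q\approx VV^\top$ that commutes with every $L_a$, and $Q^2\approx Q$. Its spectral projection $P$ for $[1/2,\infty)$ satisfies $|P-Q|\le2|Q^2-Q|$. The range of $P$ is invariant under $\mathcal B$, so it is an orthogonal sum of simple modules, each of dimension $r_0\le b$. Choose a basis adapted to this sum, and let $X_h$ be the restriction of $L_{\zeta_h}$.

With $V_1=PV$ we have
$$V_1^\top V_1\approx I,\qquad V_1V_1^\top\approx P,\qquad X_hV_1\approx V_1Z_h .$$
Taking traces shows that $|\operatorname{rank}P-p|/p$ is negligible. Delete coordinates, or append zero coordinates, to make $V_1$ square. The $X_h$ remain block diagonal. The first and third relations change by matrices of moderate norm and negligible relative rank, so they remain valid.

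The orthogonal polar factor $O$ of $V_1$ satisfies $|V_1-O|\le|V_1^\top V_1-I|$. Hence $Z_h\approx O^\top X_hO$, and $\delta(Z)$ is negligible. This contradicts badness. ∎

### A.2. Two statistical lemmas

**Lemma 1.** *Fix $k\ge3$ and $L$. If $n/p^{1-2/k}\to\infty$, then $\hat\mu-\mu_{k,L}(\Sigma)\to0$ in probability, uniformly under Conditions 1–3.*

*Proof.* For large $p$, the $k$ stretches of data in Step 1 of the test are at least $\ell_p$ apart. Their joint law is within $(k-1)\beta_p$ in total variation of the product of their marginals. We may thus take them to be independent.

Write $\hat\Sigma_i(h_i)=\Sigma(h_i)+E_i$. By Condition 2, $\operatorname{vec}E_i$ has mean zero and covariance at most $(K_1/T)I$. The error in a coordinate of $\hat\mu$ is a sum of fewer than $2^k$ terms
$$p^{-1}\operatorname{tr}(E_{i_1}B_1\cdots E_{i_s}B_s),\qquad1\le s\le k,$$
with distinct $i_l$ and nonrandom $B_l$ satisfying $\|B_l\|_2\le K^k$. The trace is a linear form in $\bigotimes_l\operatorname{vec}E_{i_l}$. Its coefficient vector has squared norm $\prod_l\|B_l\|_F^2\le Cp^s$. By independence, the term has second moment at most $Cp^{-2}(p/n)^s$. This is at most $C\{(np)^{-1}+p^{k-2}n^{-k}\}$, which tends to 0. ∎

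**Lemma 2.** *Let $S^0,S^1$ be autocovariance sequences of dimension $s$ that vanish beyond lag $L$, with $\mu_{k-1,L}(S^0)=\mu_{k-1,L}(S^1)$. Suppose that their spectral densities satisfy $\|\sigma^{-2}F^i(\omega)-I\|_2\le\rho<1$ for some $\sigma>0$. Fix $u\in(0,1)$.*

*Let $\mathbb P_i$ be the law of $n$ observations of $Ux_t$, where $U$ is uniform on $O(p)$. The Gaussian series $x_t$ is independent of $U$. It consists of $M=\lfloor(1-u)p/s\rfloor$ independent blocks with autocovariance $S^i$, and independent white noise of variance $\sigma^2$ in the other coordinates. Then, for $n\le cp$,*
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le Cp\,(n/p)^{k/2}.$$

*Proof.* Rescale so that $\sigma=1$. Change the blocks from $S^0$ to $S^1$ one at a time. Put $N=p-Ms+s\ge up$. Let $\mathbb Q_i$ be the law, in dimension $N$, of one $S^i$ block and $N-s$ white noise coordinates after a uniform rotation. Two consecutive laws in the chain are obtained from $\mathbb Q_0$ and $\mathbb Q_1$ by the same operation: adjoin the other blocks and rotate again. So it suffices to prove
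$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le C(n/N)^{k/2}.$$

Let $I+\Delta_i$ be the $ns\times ns$ covariance matrix of $n$ observations of the block. Then $\|\Delta_i\|_2\le\rho$. Let $\Lambda_i$ be the density of $\mathbb Q_i$ with respect to standard Gaussian measure. Gaussian integration gives
$$\langle\Lambda_i,\Lambda_j\rangle_{L^2}=E\det\{I-\Delta_i(I_n\otimes V)\Delta_j(I_n\otimes V)^\top\}^{-1/2},$$
where $V$ is the upper left $s\times s$ corner of a uniform element of $O(N)$. Insert a scalar $z$ before $\Delta_i$ and expand the right side as $\sum_rc_r^{ij}z^r$. The series converges at $z=1$, since $\rho<1$.

The coefficient $c_r^{ij}$ is a polynomial of degree at most $r$ in the entries of $S^i$. It is invariant under simultaneous orthogonal conjugation of $S^i$, because the law of $V$ is bi-invariant. By the first fundamental theorem for orthogonal matrix invariants (Procesi, 1976), it is a polynomial in the traces of products of at most $r$ of the matrices $S^i(h)$, $|h|\le L$. The same applies to $S^j$. So for $r<k$ the coefficient does not depend on $i$ or $j$, and
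$$\|\Lambda_0-\Lambda_1\|_{L^2}^2\le4\max_{i,j}\sum_{r\ge k}|c_r^{ij}| .$$

Write $(a)_r=a(a+1)\cdots(a+r-1)$. The matrix subtracted from $I$ in the determinant has $ns$ eigenvalues, each of modulus at most $\rho^2\|V\|_2^2$. Therefore
$$|c_r^{ij}|\le\frac{(ns/2)_r}{r!}\,\rho^{2r}\,E\|V\|_2^{2r}.$$
Minkowski's inequality and the beta distribution of $V_{11}^2$ give
$$E\|V\|_2^{2r}\le s^{2r}\frac{(1/2)_r}{(N/2)_r}\le r!\,(2s^2/N)^r .$$
Hence $|c_r^{ij}|\le\prod_{l=0}^{r-1}s^2(ns+2l)/N$.

If $n\le cN$ and $r\le r_1:=N/(8s^2)$, each factor is at most $1/2$. The terms with $k\le r\le r_1$ thus sum to at most $C(n/N)^k$. For the remaining terms use $\|V\|_2\le1$. Their sum is at most $\rho^{r_1}(1-\rho)^{-ns/2}$, which is exponentially small in $N$ when $c$ is small. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3. Proof of Theorem 2(i) and (ii)

If $\varepsilon>\varepsilon_k$, then (3.1) provides $L$ and $\eta$ such that $\bar d\ge\varepsilon$ implies $\operatorname{dist}(\mu_{k,L},\mathcal N_{k,L})\ge\eta$. Part (i) now follows from Lemma 1.

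For (ii) we must turn approximate equality of moments into exact equality. Note that $\bar d$ is invariant under rotation and replication, and is 1-Lipschitz in $R$ for the norm $(\sum_h|R(h)|^2)^{1/2}$. Suppose that copies of $\Sigma'$ fill at least a fraction $1-u$ of the coordinates of a direct sum $\Sigma$. Replicating $\Sigma$ and replacing the other coordinates by copies of $\Sigma'$ gives
$$\bar d(\Sigma)\ge\bar d(\Sigma')-2(k_0u)^{1/2}.\tag{A.1}$$

**Step 1: reduction to rational moving averages.** Let $\mathscr S^L\subset\mathscr S$ consist of the sequences that vanish beyond lag $L$. It is open in each dimension. Multiplication of $\Sigma(h)$ by the Fejér weight $(1-|h|/(L+1))_+$ maps $\mathscr S$ into $\mathscr S^L$ and preserves segmentability. It changes $\bar d$ by at most $k_0^{3/2}/L$, and it multiplies each coordinate of $\mu:=\mu_{k-1,L}$ by a fixed number in $[0,1]$.

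Let $\mathcal C$ be the convex hull of the vectors $\mu(\Sigma)$ with $\Sigma\in\mathscr S^L$ segmentable and rational. Such sequences are dense among the segmentable members of $\mathscr S^L$, since we may approximate $A$ and the blocks by rational matrices. As $\varepsilon<\varepsilon_{k-1}$, we can fix a large $L$, a number $\varepsilon'>\varepsilon$, and a sequence $\Sigma^{(\nu)}\in\mathscr S^L$ with
$$\bar d(\Sigma^{(\nu)})>\varepsilon',\qquad\operatorname{dist}(\mu(\Sigma^{(\nu)}),\mathcal C)\to0 .$$

If $b=1$, then $|\Sigma(h)-\Sigma(h)^\top|^2$ is a linear function of $\mu$ that vanishes on $\mathcal C$. In this case we may replace each $\Sigma^{(\nu)}(h)$ by its symmetric part. Doing so preserves Condition 1 and changes $\mu$ and $\bar d$ by $o(1)$, which is absorbed by decreasing $\varepsilon'$ slightly. For every $b$, a further small perturbation makes $\Sigma^{(\nu)}$ rational, retaining symmetry when $b=1$.

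**Step 2: $\mu(\Sigma^{(\nu)})$ lies in the affine hull of $\mathcal C$.** An affine function of $\mu$ has the form $p^{-1}\operatorname{tr}g(\Sigma)$ for a noncommutative polynomial $g$. Suppose that it vanishes on $\mathcal C$. Fix a pattern of blocks of size at most $b$, and substitute $\Sigma(h)=AD(h)A^\top$, where the $D(h)=D(-h)^\top$ have this pattern. We obtain a polynomial in $(A,D)$ that vanishes when $A$ is near $I$ and $D$ is near standard white noise. So it vanishes identically, including at singular $A$. Taking $A=0$ shows that $g$ has no constant term.

Every sequence in $\mathscr S^L$ can be written as $BD(h)B^\top$ with such a $D$ and a matrix $B$ having at least as many columns as rows, provided its matrices are symmetric when $b=1$. For $b=1$, use as columns of $B$ the coordinate vectors $e_i$ and the sums $e_i+e_j$. For $b\ge2$, use a $1\times1$ block for each $e_i$ and a $2\times2$ block for each pair $(e_i,e_j)$. Appending zero rows makes $B$ square, and only adjoins a zero summand to the sequence. Therefore $\operatorname{tr}g(\Sigma^{(\nu)})=0$, as required.

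**Step 3: exact matching.** A rational point of $\mathcal C$ is a convex combination of finitely many of its generators, and the weights can be chosen rational. By taking direct sums, it equals $\mu(S)$ for a rational segmentable $S\in\mathscr S^L$. In particular, some such $\mu(\Sigma^\circ)$ lies in the relative interior of $\mathcal C$.

Fix a small rational $u>0$. By Steps 1 and 2, for large $\nu$,
$$(1-u)\mu(\Sigma^{(\nu)})+u\,\mu(\Sigma^\circ)\in\mathcal C .$$
Fix such a $\nu$. This point is rational, so it equals $\mu(S^0)$ for a segmentable $S^0\in\mathscr S^L$. It also equals $\mu(S^1)$, where $S^1$ is a direct sum of copies of $\Sigma^{(\nu)}$ and $\Sigma^\circ$, and the former fill a fraction $1-u$ of the coordinates. Replicate $S^0$ and $S^1$ so that they have the same dimension.

Apply Lemma 2, with $\sigma^2$ the largest eigenvalue attained by the two spectral densities and $\rho=1-K^{-2}$. For large $p$, all the components of the two mixtures satisfy Conditions 1–3. Those of $\mathbb P_0$ are segmentable. By (A.1), those of $\mathbb P_1$ have
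$$\bar d\ge\varepsilon'-2(3k_0u)^{1/2}\ge\varepsilon$$
if $u$ is small enough. Finally, $p(n/p)^{k/2}\to0$ when $n/p^{1-2/k}\to0$. Thus $\mathcal R(\varepsilon)\ge1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to1$. ∎

### A.4. Proof of Theorem 2(iii)

**Upper bound.** The Taylor polynomial $g_r$ of degree $r$ of $x^{-1/2}$ about $K$ has error at most $Ce^{-cr}$ on $[K^{-1},K]$. Replace $\Sigma(0)^{-1/2}$ by $g_r(\Sigma(0))$ in $\Phi$, and call the result $\Phi_r$. Then $|\Phi_r-\Phi|\le Ce^{-cr}$ throughout $\mathscr S$. Moreover, $\Phi_r$ is an affine function of $\mu_{k,k_0}$ for $k\ge2(2r+1)\max_j\deg f_j$.

Since $\Phi=0$ under $H_0$, the inequality $\operatorname{dist}(\mu_{k,k_0},\mathcal N_{k,k_0})<\eta$ implies
$$\Phi\le2Ce^{-cr}+C_r\eta .$$
Let $\eta\to0$ and use (2.2). Taking $r$ proportional to $k$ gives $\varepsilon_k\le Ce^{-ck}$.

**Lower bound.** Let $l_0,\dots,l_b$ be the Lagrange polynomials for the nodes $x_i=i/b$. Define
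$$f_*(X,Y)=\operatorname{Cap}\big(I,X,\dots,X^b;\ l_0(X)Yl_1(X),\dots,l_{b-1}(X)Yl_b(X)\big).$$
This is an identity, by the Cayley–Hamilton theorem. At $X_*=\operatorname{diag}(x_0,\dots,x_b)$, it equals
$$f_*(X_*,Y)=\prod_{i<j}(x_j-x_i)\,\prod_{i=1}^bY_{i-1,i}\;E_{0b},\tag{A.2}$$
where $E_{0b}$ is a matrix unit.

Consider Example 1, with $\theta\le1/4$ small enough for Condition 1 to hold. The trace of a product of at most $k$ autocovariances is a sum over closed walks with at most $k$ steps. Such a walk cannot wind around a cycle. It stays within distance $k/2$ of its starting point, so the only mark it can meet is the nearest one. These walks correspond, with equal weights, in the two graphs. Hence the two models have the same $\mu_{k,L}$ for every $L$, and $\varepsilon_k$ is at least the value of $\bar d$ for the single cycle.

For that model put $V=\Sigma(0)^{-1/2}(u_0,\dots,u_b)$ and $\Gamma=V^\top V$. Then
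$$R(1)V=V\theta\Gamma,\qquad R(2)V=VX_*\theta\Gamma .$$
The eigenvalues of $\Gamma$ lie in $[1/2,2]$. The Neumann series for $\Sigma(0)^{-1}$ has nonnegative entries, so $\Gamma_{i-1,i}\ge\theta^{k+1}$. By the Cayley–Hamilton theorem, $(\theta\Gamma)^{-1}=g(\theta\Gamma)$ for a polynomial $g$ of degree at most $b$, with coefficients bounded independently of $k$.

The identity $f(z_1,z_2)=f_*(z_2g(z_1),z_1)$ therefore has bounded degree and bounded coefficients. It satisfies $f(R)V=Vf_*(X_*,\theta\Gamma)$. By (A.2), $\|f(R)\|_F\ge c\,\theta^{b(k+1)}$. The dimension is $(b+1)(k+1)$, so the bound $|f(R)|\le C_f\bar d$ gives
$$\bar d\ge c\,k^{-1/2}\theta^{b(k+1)}\ge e^{-Ck}.\qquad∎$$

### A.5. Proof of Theorem 3

(i) When $\Sigma(0)=I$, the functional $\Phi$ is itself an affine function of $\mu_{k_*,k_0}$, where $k_*=\max(3,2\max_j\deg f_j)$. It vanishes under $H_0$. By (2.2), it is bounded away from zero under $H_1(\varepsilon)$. Lemma 1 estimates it consistently.

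For $b=1$, the identities form the ideal generated by the $z_h-z_h^\top$ and the $z_hz_{h'}-z_{h'}z_h$. Hence $\Phi\le C\Phi_0$, where
$$\Phi_0=\sum_{h=1}^{k_0}|\Sigma(h)-\Sigma(h)^\top|^2+\sum_{1\le h<h'\le k_0}|\Sigma(h)\Sigma(h')-\Sigma(h')\Sigma(h)|^2 .$$
This functional has degree 4 and vanishes under $H_0$, so it can be used in place of $\Phi$.

(ii) Put $k=(b+1)^2$. Consider pairs $X=\operatorname{diag}(x_i)$, $Y=vv^\top$ with arbitrary real $x_i$ and $v_i$. Let $t(X,Y)$ be the vector of unnormalized traces of all words of length less than $k$, including the empty word. We claim that the values of $t$ in size $b+1$ lie in the linear span of its values in sizes at most $b$.

Write $w_i=v_i^2$ and $m_a=\sum_iw_ix_i^a$. A word containing $Y$ has trace $m_{a_1}\cdots m_{a_r}$, whose degree in $(w,x)$ equals the length of the word. So a linear functional of $t$ has the form
$$\sum_iq(x_i)+Q(m_0,m_1,\dots),$$
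where $q$ and $Q$ are polynomials and $Q$ has no constant term. Suppose that it vanishes in sizes at most $b$. Taking size 1 and $v=0$ gives $q=0$. Thus $Q$ vanishes on the moments of every positive measure with at most $b$ atoms.

With $b+1$ atoms, $Q$ is a polynomial in $(w,x)$ of degree less than $k$. It vanishes when any $w_i=0$. For positive weights, merging two atoms at their weighted mean changes each $m_a$ by $O((x_i-x_j)^2)$. Hence $Q=O((x_i-x_j)^2)$ as $x_i-x_j\to0$. It follows that this polynomial is divisible by
$$\prod_iw_i\prod_{i<j}(x_i-x_j)^2 .$$
The product has degree $(b+1)+b(b+1)=k$, so the polynomial is zero. This proves the claim.

Apply the claim to $X_*$ and $v=(1,\dots,1)^\top$. The span is generated by rational pairs, so the linear relation can be taken to have rational coefficients. Clear denominators and move the negative terms to the other side. We obtain two direct sums with the same $t$, and in particular the same size. The first has only blocks of size at most $b$. The second contains $(X_*,vv^\top)$, on which $f_*\ne0$ by (A.2).

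For each direct sum $(X,Y)$, set $\Sigma(0)=I$, $\Sigma(\pm1)=\theta X$ and $\Sigma(\pm2)=\theta Y$, with $\theta$ small and the other lags zero. Apply Lemma 2 with $\sigma=1$ and $u=1/2$. The identity $f_*(z_1/\theta,z_2/\theta)$ shows that the components of $\mathbb P_1$ have $\bar d$ bounded below by a positive constant. The components of $\mathbb P_0$ are segmentable, and $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to0$. ∎

### A.6. Proof of Proposition 1

Fix a partition and put $H(U)=\|\sum_jP_jUDU^\top P_j\|_F$. The traceless part of $UDU^\top$ is isotropic in the space of traceless symmetric matrices, which has dimension $p(p+1)/2-1$. The symmetric block diagonal matrices form a space of dimension at most $p(b+1)/2$. Therefore $EH^2\le Cb$.

The function $H$ is 2-Lipschitz in the Frobenius norm. Concentration on $SO(p)$ (Meckes, 2019, Chapter 5) gives
$$\Pr\{H>EH+x\}\le e^{-cpx^2}\qquad(x>0).$$

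Let $\mathbb P$ be the joint law of $U$ and the data. Let $\mathbb Q$ be the law under which the data are standard Gaussian and independent of $U$. For fixed $a>0$, consider the event
$$\mathcal E=\Big\{\Big|\sum_j\hat P_jUDU^\top\hat P_j\Big|>a\Big\}.$$
Conditioning on the data gives $\mathbb Q(\mathcal E)\le e^{-ca^2p^2}$ for large $p$. Given $U$, the covariance matrix of the data has eigenvalues in $[1/2,3/2]$, so $\operatorname{KL}(\mathbb P\|\mathbb Q)\le Cnp$. By the data processing inequality,
$$\mathbb P(\mathcal E)\le\frac{Cnp+\log2}{ca^2p^2}\to0 .\qquad∎$$
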